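\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\KK}{\mathcal{K}_{\infty}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Id}{\mathcal{I}_d}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Gap}{Gap}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Local opacity-preserving abstractions]{A sharp accuracy threshold for local opacity-preserving abstractions of interconnected systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

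\begin{abstract}
In this paper, we study approximate opacity of networks of $N$ discrete-time control systems with bounded state sets, arbitrary initial states, and a product secret set. Existing compositional abstractions are products of local models and have exponentially many states in $N$. We replace the product by $N$ local tables. The new abstraction is sound under a shadowing property, which follows from incremental input-to-state stability and a small-gain condition and also holds for some unstable networks. It is complete up to an arbitrarily small error, an arbitrarily small inflation of the secret set, and a constant $\nu$, which bounds how far the outputs overshoot when one run is deformed into another. One can take $\nu=0$ for linear networks with convex constraints and for a class of fully observed nonlinear networks. For fixed accuracy, bounded degree, and constants uniform in $N$, the tables have total size $O(N)$. If, in addition, the subsystems come from a finite list, then resolving any gap larger than $\nu$ in the opacity level is in coNP, and takes linear time for bounded treewidth. This threshold is exact: for every $0<\nu\le 1/16$, resolving a gap equal to $\nu$ is EXPSPACE-complete for a family of small-gain cascades.
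\end{abstract}

\maketitle

\section{Introduction}

The signals released by a cyber-physical system can tell an observer more than its designer intended. Opacity is the requirement that every secret behavior be explainable by a non-secret one with the same observations. It has been studied mostly for discrete-event systems; see the surveys \cite{LTYZ,Yin}. For systems with physical outputs, Yin, Zamani, and Liu \cite{YZL} introduced approximate initial-state, current-state, and infinite-step opacity, where the observations need only agree up to a precision $\delta$. They also showed how to verify these properties on finite abstractions of incrementally input-to-state stable ($\delta$-ISS) systems.

The work closest to ours is that of Liu and Zamani \cite{LZ}. For a network of $\delta$-ISS subsystems satisfying a small-gain condition, their Theorems 4.1 and 5.6 provide local finite models whose interconnection preserves opacity with any prescribed accuracy. The result was extended to switched subsystems in \cite{LSZ}. In both works, the construction is local, but the object to be verified is the product of $N$ models. It has exponentially many states in $N$, and the verification algorithms of \cite{YZL} add a second exponential. Barrier certificates \cite{LZb} and their modular version \cite{KLZ} avoid the product. They give sufficient conditions, with no bound on the distance between the certified precision and the best one.

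In this work, we remove the product while keeping a two-sided error bound. The secret set of a network is a product, so a run is non-secret as soon as one subsystem is non-secret at the relevant time. We show that such a run can be made to coincide, up to quantization, with the secret run outside a bounded window in space and time. The price is a constant $\nu$, which we call the overshoot. As in the construction of \cite[Section 5]{LZ}, state sets are bounded and every state may be initial. We obtain the following results for all three notions of opacity.

First, under a shadowing property alone, the new abstraction is sound for every window radius. With an infinite radius it is also complete, up to an arbitrarily small error and inflation of the secret set. With a large finite radius it is complete up to the additional term $\nu$ (Theorem~\ref{thm:main}). For bounded degree and uniform constants, it consists of $N$ tables of bounded size and can be written as one finite system with $O(N^2)$ states (Theorem~\ref{thm:size}).

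Second, the hypotheses of \cite{LZ} imply shadowing. For convex state and input sets, they also give a bound on $\nu$ that vanishes with the nonlinearity. We show that $\nu=0$ for a class of fully observed nonlinear networks, and we treat linear networks that satisfy neither $\delta$-ISS nor a small-gain condition (Section~\ref{sec:constr}). Both examples of \cite{LZ} have $\nu=0$.

Third, the term $\nu$ cannot be reduced. For uniform families of cascades built from finitely many kinds of subsystems, every gap larger than $\nu$ is resolved in linear time. A gap equal to $\nu$ can be EXPSPACE-complete, even under all the hypotheses of \cite{LZ} (Theorem~\ref{thm:threshold}). Thus, on the whole class of \cite{LZ}, no algorithm produces abstractions of every accuracy in subexponential space. These results concern the dependence on $N$; the table sizes grow very quickly as the accuracy is refined.

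Several ingredients have precedents. Two-sided relations and inflated secret sets appear in \cite{YZL} for a single $\delta$-ISS system. Building symbolic models from pseudo-orbits is classical; see, e.g., \cite{DKB}. Stabilizability is used in place of stability in \cite{Tab}. Slowly varying cut-offs are a standard localization device in operator theory \cite{LS}; here a cut-off selects the parameter of a path of runs. Masopust and Yin \cite{MY} proved that exact opacity of modular automata is EXPSPACE-complete, using the encoding of \cite{MS}. We use the same encoding. The new step in our lower bound is to realize it in a contracting network on boxes, with arbitrary initial states and a gap that matches the upper bound.

\section{Notation and Preliminaries}

\subsection{Notation}
We write $[a;b]$ for an interval of integers and $\|\cdot\|$ for the infinity norm and its induced matrix norm. For a finite sequence, $\|x\|=\max_t\|x(t)\|$, and maps act on sequences termwise. ``Within $d$'' means at distance at most $d$. The class $\KK$ consists of the continuous, strictly increasing, unbounded functions on $\R_{\ge0}$ that vanish at $0$, and $\Id$ is the identity. A \emph{modulus} is a nondecreasing function $\omega:\R_{\ge0}\to\R_{\ge0}$ with $\omega(s)\to0$ as $s\to0$. We put $\sup\varnothing=0$ and $\inf\varnothing=\min\varnothing=\infty$. For standard facts of complexity theory, see \cite{AB}.

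\subsection{Discrete-time control systems}
A network $\Sigma$ consists of subsystems
\[
x_i(t+1)\in f_i\bigl(x_i(t),u_i(t),w_i(t)\bigr),\qquad
w_i=\bigl(h_{ji}(x_j)\bigr)_{j\in\Pre(i)},\qquad i\in[1;N].
\]
The state set $\X_i\subset\R^{n_i}$ is bounded, $u_i\in\U_i$, and the values of $f_i$ are subsets of $\X_i$. Every state in $\X=\prod_i\X_i$ is initial. The intruder observes $h(x)=[h_{11}(x_1);\dots;h_{NN}(x_N)]$, and we assume that, for some $\ell\in\KK$,
\[
\|h_{ii}(x_i)-h_{ii}(x_i')\|\le\ell(\|x_i-x_i'\|)\qquad\text{for all } i,\ x_i,\ x_i'.
\]
The undirected interconnection graph joins $i$ to each $j\in\Pre(i)$. Its distance is denoted by $\dist(i,j)$.

Let $\mathcal N_i=\{i\}\cup\Pre(i)$. The local transition relation $T_i$ is the set of pairs $(x_{\mathcal N_i},x_i^+)$ with $x_i^+\in f_i(x_i,u_i,w_i)$ for some $u_i\in\U_i$. The network is \emph{non-blocking} if, for every $i$, every $x_{\mathcal N_i}$ has such a successor.

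\begin{definition}
A sequence $z=(z(0),\dots,z(n))$ in $\X$ satisfies the \emph{$d$-constraint at $(i,t)$} if some point of $T_i$ is within $d$ of $(z_{\mathcal N_i}(t),z_i(t+1))$. It is a \emph{$d$-pseudo-run} of length $n$ if this holds for all $i$ and all $t<n$. A \emph{run} is a $0$-pseudo-run.
\end{definition}

\subsection{Approximate opacity}
Let $\star\in\{\mathrm{init},\mathrm{cur},\mathrm{inf}\}$ stand for initial-state, current-state, or infinite-step opacity. For a sequence of length $n$, a time $k$ is \emph{admissible} if, respectively, $k=0$, $k=n$, or $k\in[0;n]$.

\begin{definition}[\cite{YZL}]
A system is \emph{$\delta$-approximate $\star$-opaque} if, for every run $x$ from an initial state and every admissible $k$ with $x(k)$ secret, there is a run $x'$ of the same length from an initial state such that $x'(k)$ is not secret and $\|h(x)-h(x')\|\le\delta$. The infimum of such $\delta$ is the \emph{opacity level}.
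\end{definition}

We call $x'$ a \emph{decoy}. The secret set of $\Sigma$ is $\X_S=\prod_i\X_{iS}$. For $\theta\ge0$, let $\X_{iS}^\theta$ be the set of points of $\X_i$ within $\theta$ of some point of $\X_{iS}$, and let $\X_S^\theta=\prod_i\X_{iS}^\theta$. We write $\delta_\star(\theta)$ for the opacity level of $\Sigma$ with secret set $\X_S^\theta$. It is nondecreasing in $\theta$, and the quantity of interest is $\delta_\star(0)$.

\section{Local Opacity-Preserving Abstractions}

In this section, we introduce two properties of networks and then define the abstraction. Sufficient conditions for both properties are given in Section~\ref{sec:constr}.

\subsection{Shadowing and overshoot}

\begin{definition}
A modulus $\Gamma\ge\Id$ is a \emph{shadowing gain} of $\Sigma$ if, for every $d$, every $d$-pseudo-run is within $\Gamma(d)$ of a run.
\end{definition}

\begin{definition}\label{def:over}
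The network has \emph{overshoot at most $\nu$}, with modulus $\omega$, if any two runs $x,x'$ of equal length are joined by runs $z^\lambda$, $\lambda\in[0,1]$, such that $z^0=x$, $z^1=x'$, and, for all $\lambda,\mu$,
\begin{equation}\label{eq:over}
\|z^\lambda-z^\mu\|\le\omega(|\lambda-\mu|),\qquad
\|h(z^\lambda)-h(x)\|\le\|h(x')-h(x)\|+\nu .
\end{equation}
\end{definition}

For a linear network with linear outputs and convex state and input sets, the segment $z^\lambda=(1-\lambda)x+\lambda x'$ gives $\nu=0$ and $\omega(s)=s\diam\X$.

\subsection{Local decoys}
Fix a tuple $q=(\eta,d,\theta,R)$ with $0<\eta\le d\le\theta$, where the radius $R$ is a positive integer or $\infty$. Choose finite sets $\hat\X_i\subseteq\X_i$ and rounding maps $[\cdot]:\X_i\to\hat\X_i$ that move points by at most $\eta$. A \emph{grid sequence} is a sequence in $\prod_i\hat\X_i$, and an \emph{abstract run} is a grid sequence that is an $\eta$-pseudo-run. Rounding a run gives an abstract run. Define the window
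\[
W(i,k)=\{(j,t):\ \dist(i,j)<R,\ |t-k|<R\},
\]
with the convention that it contains all pairs when $R=\infty$.

\begin{definition}
A \emph{local decoy} at $(i,k)$ for an abstract run $\hat x$ is a grid sequence $\hat z$ of the same length that is a $d$-pseudo-run, agrees with $\hat x$ outside $W(i,k)$, and satisfies $\hat z_i(k)\notin\X_{iS}^\theta$. Let $c_i(\hat x,k)$ be the minimum of $\|h(\hat z)-h(\hat x)\|$ over these decoys. The \emph{abstract level} is
\[
\hat\delta_\star=\sup_{\hat x,k}\ \min_{i\in[1;N]}c_i(\hat x,k),
\]
where $\hat x$ ranges over abstract runs and $k$ over admissible times with $\hat x(k)\in\X_S^\theta$.
\end{definition}

For $R=\infty$ and $d=\eta$, this is the opacity level of a product of local finite models, the kind of abstraction used in \cite{LZ}.

\subsection{Opacity tables}
Let $R<\infty$ and $\mathcal B_i=\{j:\dist(i,j)\le R+1\}$. Let $\mathcal H_\star$ be the set of pairs $(k,n)$ such that $k$ is admissible for length $n$, $k\le R$, and $n-k\le R$. For $(k,n)\in\mathcal H_\star$, a \emph{pattern} $p$ assigns a value $p_j(t)\in\hat\X_j$ to each $(j,t)\in\mathcal B_i\times[0;n]$.

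The \emph{table} of subsystem $i$ is defined as follows. Put $\tau_i^{k,n}(p)=0$ if $p_i(k)\notin\X_{iS}^\theta$ or if $p$ violates an $\eta$-constraint at some $(i,t)$. Otherwise, let $\tau_i^{k,n}(p)$ be the minimum of
$\max_{j,t}\|h_{jj}(p_j'(t))-h_{jj}(p_j(t))\|$
over the patterns $p'$ that agree with $p$ outside $W(i,k)$, satisfy all $d$-constraints at $(j,t)$ with $\dist(i,j)\le R$, and have $p_i'(k)\notin\X_{iS}^\theta$. This table involves only the subsystems in $\mathcal B_i$.

\begin{proposition}\label{prop:table}
If $R<\infty$, then
\begin{equation}\label{eq:maxmin}
\hat\delta_\star=\max_{(k,n)\in\mathcal H_\star}\ \max_{\hat x}\ \min_{i\in[1;N]}\tau_i^{k,n}(\hat x|_{\mathcal B_i}),
\end{equation}
where $\hat x$ ranges over all grid sequences of length $n$.
\end{proposition}

\begin{proof}
The constraint at $(j,t)$ involves an entry in $W(i,k)$ only if $\dist(i,j)\le R$ and $k-R\le t<k+R$. In that case, all its entries lie in $\mathcal B_i\times[k-R;k+R]$. Any modification of an abstract run inside the window satisfies the remaining $d$-constraints, since $\eta\le d$.

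Hence $c_i(\hat x,k)$ does not change when $\hat x$ is restricted to $[k-R;k+R]\cap[0;n]$ and shifted to start at time $0$. The restriction is an abstract run, and the shifted time remains admissible. For such a short run, $c_i$ equals the table entry. Finally, a grid sequence that is not an abstract run, or has $\hat x(k)\notin\X_S^\theta$, contributes $0$ to \eqref{eq:maxmin}.
\end{proof}

\section{Compositionality Result}

The next theorem compares the abstract level with the level of the concrete network.

\begin{theorem}\label{thm:main}
Let $\Sigma$ have a shadowing gain $\Gamma$, let $\varepsilon>0$, and choose $q$ such that
\begin{equation}\label{eq:q}
0<\eta\le d,\qquad \Gamma(d)\le\theta,\qquad 2\ell(\theta)\le\varepsilon .
\end{equation}
Then the following hold for each notion $\star$.
\begin{enumerate}
\item[(i)] For every $R$, one has $\delta_\star(0)\le\hat\delta_\star+\varepsilon$.
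\item[(ii)] If $R=\infty$, then $\hat\delta_\star\le\delta_\star(2\theta)+\varepsilon$.
\item[(iii)] If $\Sigma$ has overshoot at most $\nu$ with modulus $\omega$, and $R<\infty$ satisfies
\begin{equation}\label{eq:R}
\Gamma(\eta)+\omega(1/R)\le d,
\end{equation}
then $\hat\delta_\star\le\delta_\star(2\theta)+\nu+\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Assume $\hat\delta_\star<\infty$. Let $x$ be a run with $x(k)\in\X_S$ for an admissible $k$. Its rounding $\hat x$ is an abstract run with $\hat x(k)\in\X_S^\theta$. Thus, for some $i$, there is a local decoy $\hat z$ at $(i,k)$ with $\|h(\hat z)-h(\hat x)\|\le\hat\delta_\star$. Let $x'$ be a run within $\Gamma(d)\le\theta$ of $\hat z$. Since $\hat z_i(k)\notin\X_{iS}^\theta$, we have $x_i'(k)\notin\X_{iS}$. Moreover,
\[
\|h(x')-h(x)\|\le\ell(\theta)+\hat\delta_\star+\ell(\eta)\le\hat\delta_\star+\varepsilon .
\]

For (ii) and (iii), assume $\delta_\star(2\theta)<\infty$ and fix $\delta>\delta_\star(2\theta)$. Let $\hat x$ be an abstract run with $\hat x(k)\in\X_S^\theta$ for an admissible $k$. Choose a run $x$ within $\Gamma(\eta)\le\theta$ of $\hat x$. Then $x(k)\in\X_S^{2\theta}$, so there are a run $x'$ and an index $i$ with
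\[
x_i'(k)\notin\X_{iS}^{2\theta},\qquad \|h(x')-h(x)\|\le\delta .
\]
In particular, $[x_i'(k)]\notin\X_{iS}^\theta$.

(ii) The rounding of $x'$ is a local decoy at $(i,k)$. Hence $c_i(\hat x,k)\le\delta+2\ell(\theta)\le\delta+\varepsilon$.

(iii) Join $x$ to $x'$ by runs $z^\lambda$ as in Definition~\ref{def:over}, and put
\[
\chi(j,t)=\max\Bigl\{0,\ 1-\frac{\max\{\dist(i,j),|t-k|\}}{R}\Bigr\}.
\]
This function is positive exactly on $W(i,k)$, and $\chi(i,k)=1$. Define
\[
\hat z_j(t)=
\begin{cases}
\bigl[z_j^{\chi(j,t)}(t)\bigr], & (j,t)\in W(i,k),\\
\hat x_j(t), & \text{otherwise}.
\end{cases}
\]
Since $z^0=x$ and $\eta\le\Gamma(\eta)$, in both cases $\hat z_j(t)$ is within $\Gamma(\eta)$ of $z_j^{\chi(j,t)}(t)$.

Consider the constraint at $(j,t)$, and let $\lambda=\chi(j,t)$. Its entries are $(j',t)$ with $j'\in\mathcal N_j$, and $(j,t+1)$. At each of them, $\chi$ differs from $\lambda$ by at most $1/R$. By \eqref{eq:over} and \eqref{eq:R},
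\[
\bigl\|(\hat z_{\mathcal N_j}(t),\hat z_j(t+1))-(z^\lambda_{\mathcal N_j}(t),z_j^\lambda(t+1))\bigr\|
\le\Gamma(\eta)+\omega(1/R)\le d .
\]
The second pair lies in $T_j$, so $\hat z$ is a $d$-pseudo-run. As $\hat z_i(k)=[x_i'(k)]$, it is a local decoy at $(i,k)$. Its outputs equal those of $\hat x$ outside the window. Inside the window, \eqref{eq:over} gives
\[
\|h_{jj}(\hat z_j(t))-h_{jj}(\hat x_j(t))\|\le\ell(\eta)+(\delta+\nu)+\ell(\Gamma(\eta))\le\delta+\nu+\varepsilon .
\]
In both (ii) and (iii), take the supremum over $\hat x$ and $k$, and let $\delta$ decrease to $\delta_\star(2\theta)$.
\end{proof}

\begin{remark}\label{rem:design}
Conditions \eqref{eq:q} and \eqref{eq:R} can always be met by choosing first $\theta$, then $d$, and then $\eta$ and $R$. If $\Gamma(s)=Cs$, $\ell(s)=Ls$, and $\omega(s)=Ds$, one may take
\[
\theta=\frac{\varepsilon}{2L},\qquad d=\frac{\theta}{C},\qquad \eta=\frac{d}{2C},\qquad R=\Bigl\lceil\frac{4CDL}{\varepsilon}\Bigr\rceil .
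\]
\end{remark}

Next, we bound the size of the abstraction. A family of networks is \emph{$\nu$-uniform} if its members have overshoot at most $\nu$, share the functions $\Gamma$, $\omega$, $\ell$, and obey common bounds on the degree of the graph, on $n_i$, and on $\diam\X_i$.

\begin{theorem}\label{thm:size}
Fix a $\nu$-uniform family and $\varepsilon,\theta_0>0$. There is one tuple $q$, with $R<\infty$, such that every member satisfies
\begin{equation}\label{eq:two}
\delta_\star(0)-\varepsilon\le\hat\delta_\star\le\delta_\star(\theta_0)+\nu+\varepsilon .
\end{equation}
The grids can be chosen so that the following hold, with constants independent of the member.
\begin{enumerate}
\item[(a)] The tables have $O(N)$ entries in total.
\item[(b)] From the tables, $\hat\delta_\star$ is computed in $2^{O(N)}$ operations, and in $O(N)$ operations if the graphs have bounded treewidth.
\item[(c)] For any $M>0$, one obtains from the tables, in $O(N^2)$ operations, a finite system with $O(N^2)$ states whose initial-state opacity level is $\min\{\hat\delta_\star,M\}$.
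\item[(d)] If the network is non-blocking and $J=\{i:\X_{iS}\ne\X_i\}$ is nonempty, then $\hat\delta_\star$ depends only on the subsystems within distance $3R+1$ of $J$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $q$ as in Remark~\ref{rem:design}, with $2\theta\le\theta_0$. Theorem~\ref{thm:main} gives \eqref{eq:two}. Take for $\hat\X_i$ a maximal $\eta$-separated subset of $\X_i$. The cardinalities of $\hat\X_i$, $\mathcal B_i$, and $\mathcal H_\star$ are then bounded, and $n\le2R$ in $\mathcal H_\star$. This proves (a).

(b) For fixed $(k,n)$, formula \eqref{eq:maxmin} has $N$ variables $\hat x_j\in\hat\X_j^{n+1}$ with bounded domains, which gives the first bound. For the second, compute a tree decomposition of bounded width in linear time \cite{Bod}, and replace each vertex $i$ in each bag by $\mathcal B_i$. The bags now containing $j$ are those that previously met the connected set $\mathcal B_j$, so they form a subtree. The new bags have bounded size, and each table has all its variables in one bag. Now eliminate variables from the leaves to the root, as in \cite{Dec}. At each bag, take the minimum of its tables and of the functions received from its children, and maximize over the variables absent from its parent. The total cost is $O(N)$.

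(c) For each $(k,n)\in\mathcal H_\star$, build a layered graph with a start state, $N$ layers, and an end state with a self-loop. Layer $j$ has one state for each element of $\hat\X_j^{n+1}$, and consecutive layers are completely connected. The start state is initial and secret and outputs a code of $(k,n)$. A state in a layer outputs a code of its element, and the end state outputs $0$. Codes are distinct integer multiples of $M$.

For each $i$ and each pattern $p$ on $\mathcal B_i\times[0;n]$, add a copy of this graph with three changes: its start state is initial and non-secret, each layer $j\in\mathcal B_i$ is reduced to $p_j$, and its end state outputs $\min\{\tau_i^{k,n}(p),M\}$. There are $O(N)$ copies of size $O(N)$.

A run from a secret start state to its end state spells a grid sequence $\hat x$. A decoy either differs from it in a code, at cost at least $M$, or follows $\hat x$ in a copy indexed by $(i,\hat x|_{\mathcal B_i})$. The least cost is therefore $\min\{\min_i\tau_i^{k,n}(\hat x|_{\mathcal B_i}),M\}$, and shorter runs cost no more. Now apply \eqref{eq:maxmin}.

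(d) By the proof of Proposition~\ref{prop:table}, it suffices to consider $n\le2R$. For $i\notin J$, we have $c_i=\infty$, and the condition $\hat x_i(k)\in\X_{iS}^\theta$ is void. Thus $\min_ic_i$ and the secrecy of $\hat x(k)$ are determined by the entries in the cone
\[
\{(j,t):\ \dist(j,J)\le R+1+n-t\}.
\]
If $(j,t+1)$ is in the cone, so are all entries of the constraint at $(j,t)$. Any grid assignment on the cone that satisfies these $\eta$-constraints extends to an abstract run: choose the missing initial entries arbitrarily, and fill in the later ones in order of time by rounding a successor. Hence the supremum defining $\hat\delta_\star$ can be taken over assignments on the cone.
\end{proof}

\begin{remark}
For $M>\diam h(\X)$, the truncation in (c) loses no information. The system in (c) preserves the opacity level, but it does not simulate $\Sigma$. This is unavoidable. Suppose each $\X_{iS}$ contains two states whose external outputs differ by more than $2\varepsilon$. Then $\Sigma$ has $2^N$ secret initial states with outputs pairwise more than $2\varepsilon$ apart. Any system related to $\Sigma$ by one of the $\varepsilon$-approximate simulation relations of \cite{LZ,YZL} then has at least $2^N$ states.
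\end{remark}

\section{Construction of Symbolic Models}\label{sec:constr}

To select $q$, one needs $\Gamma$ and $\omega$. In this section, we derive them, together with $\nu$, for three classes of networks.

\subsection{Incrementally stable subsystems}
The following are the hypotheses of \cite[Section 5]{LZ}. We write $h_i$ for the vector of all outputs of subsystem $i$.

\begin{assumption}\label{ass}
Each $f_i$ is single-valued and everywhere defined. There are functions $\G_i:\X_i^2\to\R_{\ge0}$ and $\underline\alpha_i,\overline\alpha_i,\alpha_i,\kappa_i,\rho_i,\rho_i^{\rm ext},\hat\gamma_i\in\KK$, with $\Id-\kappa_i$ nondecreasing, such that, for all arguments,
\begin{gather*}
\underline\alpha_i(\|x-x'\|)\le\G_i(x,x')\le\overline\alpha_i(\|x-x'\|),\qquad
\alpha_i(\|h_i(x)-h_i(x')\|)\le\G_i(x,x'),\\
\G_i(x,x')\le\G_i(x,x'')+\hat\gamma_i(\|x'-x''\|),\\
\begin{aligned}
\G_i\bigl(f_i(x,u,w),f_i(x',u',w')\bigr)\le{}&(\Id-\kappa_i)(\G_i(x,x'))\\
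&+\rho_i(\|w-w'\|)+\rho_i^{\rm ext}(\|u-u'\|).
\end{aligned}
\end{gather*}
Along every directed cycle, the composition of the gains $\gamma_{ij}=\kappa_i^{-1}\circ\rho_i\circ\alpha_j^{-1}$, $j\in\Pre(i)$, is less than $\Id$ on $\R_{>0}$.
\end{assumption}

Monotonicity of $\Id-\kappa_i$ is used without mention in the proof of \cite[Theorem 5.2]{LZ}. Below, $f(x,u)$ is the transition map of the whole network, and $\U=\prod_i\U_i$.

\begin{proposition}\label{prop:iss}
Under Assumption~\ref{ass}, the network has a shadowing gain $\Gamma$ with the following additional property. Suppose that $\X$ and $\U$ are convex with diameter at most $D$, and that
\[
\|\varphi((1-\lambda)p+\lambda p')-(1-\lambda)\varphi(p)-\lambda\varphi(p')\|\le\beta
\]
for $\varphi\in\{f,h\}$, all arguments $p,p'$, and all $\lambda\in[0,1]$. Then the overshoot is at most $\nu=\beta+\ell(\Gamma(\beta))$, with modulus $\omega(s)=\Gamma(Ds)$. In particular, $\nu=0$ for affine networks.
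\end{proposition}

\begin{proof}
Fix $e>0$. We first choose levels as in \cite[Theorem 5.6]{LZ}. On each strongly connected component, the cycle condition yields $\sigma_i\in\KK$ with $\gamma_{ij}\circ\sigma_j<\sigma_i$ on all its edges \cite[Theorem 5.2]{DRW}. Treat the components from downstream to upstream, setting $\varpi_i=\sigma_i(r)$ with $r>0$ small enough in each. This gives
\[
0<\varpi_i\le\underline\alpha_i(e),\qquad
\rho_i(\alpha_j^{-1}(\varpi_j))<\kappa_i(\varpi_i)\quad\text{for } j\in\Pre(i).
\]
By continuity, there is $d>0$ such that, for all $i$, one has $\overline\alpha_i(d)\le\varpi_i$ and
\begin{multline}\label{eq:step}
(\Id-\kappa_i)(\varpi_i+\hat\gamma_i(d))
+\max_{j\in\Pre(i)}\rho_i\bigl(\alpha_j^{-1}(\varpi_j+\hat\gamma_j(d))\bigr)\\
+\rho_i^{\rm ext}(d)+\hat\gamma_i(d)\le\varpi_i .
\end{multline}

Let $z$ be a $d$-pseudo-run. For each $(i,t)$, choose a point $(\zeta,\zeta^+)\in T_i$ witnessing the constraint, and an input $v_i(t)$ that generates it. Call a run $x$ a \emph{$d$-companion} of $z$ if, for some such choice, its inputs are within $d$ of $v$ and $\|x(0)-z(0)\|\le d$. Companions exist because $f$ is everywhere defined.

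We claim that every companion satisfies $\G_i(x_i(t),z_i(t))\le\varpi_i$ for all $i$ and $t$. This holds at $t=0$. If it holds at $t$, then the witness at $(i,t)$ satisfies $\G_j(x_j(t),\zeta_j)\le\varpi_j+\hat\gamma_j(d)$ for $j\in\mathcal N_i$. Hence $\G_i(x_i(t+1),\zeta^+)$ is bounded by the first three terms of \eqref{eq:step}. Replacing $\zeta^+$ by $z_i(t+1)$ adds at most $\hat\gamma_i(d)$, which proves the claim. Therefore $\|x-z\|\le e$.

For any $d\ge0$, let $\Gamma(d)$ be the larger of $d$ and the supremum of $\|x-z\|$ over all $d$-pseudo-runs and their $d$-companions. It is finite and nondecreasing, and we have just shown that it tends to $0$ with $d$. So it is a shadowing gain.

Now let $x,x'$ be runs with inputs $u,u'$. Let $z^\lambda$ be the run from $(1-\lambda)x(0)+\lambda x'(0)$ with inputs $(1-\lambda)u+\lambda u'$. It is a $D|\lambda-\mu|$-companion of $z^\mu$, which gives $\omega$. The sequence $y^\lambda=(1-\lambda)x+\lambda x'$ is a $\beta$-pseudo-run with $\beta$-companion $z^\lambda$. Thus
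\[
\|h(z^\lambda)-h(x)\|\le\ell(\Gamma(\beta))+\|h(y^\lambda)-h(x)\|
\le\ell(\Gamma(\beta))+\beta+\lambda\|h(x')-h(x)\|. \qedhere
\]
\end{proof}

\begin{remark}\label{rem:uniform}
Consider a family with uniformly bounded state sets whose comparison functions come from a finite list and satisfy $\gamma_{ij}<\Id$ on all edges. In the proof, all $\varpi_i$ can then be taken equal, and $d$ depends only on $e$ and the list. Taking the supremum over the family gives one $\Gamma$ for all $N$.
\end{remark}

\begin{remark}
For initial-state opacity, the inflation of the secret set can be removed. Suppose Assumption~\ref{ass} holds and each $\X_i\setminus\X_{iS}$ is a finite union of boxes with sides at least $6\theta$. Then, with $\Gamma$ as above,
\[
\delta_{\rm init}(2\theta)\le\delta_{\rm init}(0)+2\ell(\Gamma(3\theta)).
\]
Indeed, move the initial state of a run from $\X_S^{2\theta}$ into $\X_S$ and take a decoy. Then move a non-secret component of the decoy's initial state to depth $3\theta$ in its box. Each move has size at most $3\theta$ and, with the inputs unchanged, produces a $3\theta$-companion.
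\end{remark}

\subsection{Fully observed nonlinear networks}
The overshoot may vanish even when $\beta$ is large.

\begin{proposition}\label{prop:scalar}
Let each $\X_i$ be an interval, and let $h(x)=x$. Suppose the successors of $x_{\mathcal N_i}$ form a nonempty interval $[g_i^-(x),g_i^+(x)]$, where $g_i^\pm$ are Lipschitz with constant $a<1$. Then $\Gamma(d)=\frac{1+a}{1-a}d$ is a shadowing gain, and the overshoot is $0$, with $\omega(s)=s\diam\X$.
\end{proposition}

\begin{proof}
For any sequence $z$ in $\X$, define a run $x=\Pi z$ by
\[
x(0)=z(0),\qquad x_i(t+1)=\med\{g_i^-(x(t)),\,z_i(t+1),\,g_i^+(x(t))\}.
\]
The median is nonexpansive in the infinity norm. By induction on $t$, so is $\Pi$, and $\Pi$ fixes every run. Hence $z^\lambda=\Pi((1-\lambda)x+\lambda x')$ joins two runs $x,x'$ and satisfies $\|z^\lambda-z^\mu\|\le|\lambda-\mu|\,\|x'-x\|$. This gives \eqref{eq:over} with $\nu=0$.

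If $z$ is a $d$-pseudo-run, then $E_t=\|(\Pi z)(t)-z(t)\|$ satisfies $E_0=0$ and $E_{t+1}\le d+a(d+E_t)$. Thus $E_t\le\Gamma(d)$.
\end{proof}

\subsection{Linear networks without stability}

\begin{proposition}\label{prop:lin}
Consider $x(t+1)=Ax(t)+Bu(t)$, with $B$ block diagonal and $h$ linear, where transitions that leave $\X$ are disabled. Let $\X$ and $\U$ be convex and contain the ball of radius $r>0$ about the origin, and let $D=\diam\X$. Suppose $[sI-A,\ B]$ has full row rank for every complex $s$ with $|s|=1$. Then the overshoot is $0$, and $\Gamma(d)=C(1+D/r)d$ is a shadowing gain for some $C\ge1$. If $\|A+BK\|\le a<1$ for some $K$, one can take
\[
C=\frac{(1+\|A\|)\max\{1,\|K\|\}}{1-a}.
\]
\end{proposition}

\begin{proof}
The overshoot was treated after Definition~\ref{def:over}. A $d$-pseudo-run with $d>0$ satisfies $z(t+1)=Az(t)+Bv(t)+e(t)$, where $v(t)\in\U$ and $\|e\|\le(1+\|A\|)d$. By pole placement, choose $K$ so that $F=A+BK$ has no eigenvalue on the unit circle. Solve $\xi(t+1)=F\xi(t)+e(t)$ forward from zero on the stable subspace of $F$, and backward from zero on the unstable one. Geometric summation gives $\|\xi\|,\|K\xi\|\le Cd$, with $C$ independent of the length. When $\|F\|\le a$, it gives the stated value of $C$.

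Put $\lambda=r/(r+Cd)$, $x=\lambda(z-\xi)$, and $u=\lambda(v-K\xi)$. Then $x(t+1)=Ax(t)+Bu(t)$. Since $\lambda Cd=(1-\lambda)r$, convexity gives $x(t)\in\X$ and $u(t)\in\U$. Finally, $\|x-z\|\le(1-\lambda)D+Cd\le\Gamma(d)$.
\end{proof}

\section{Optimality of the Construction}

\subsection{The accuracy threshold}
A \emph{$\nu$-library} is a $\nu$-uniform family whose subsystems come from a fixed finite list. A member is encoded by its wiring and by the list item at each vertex. For fixed $0\le\delta_1<\delta_2$ and $\theta_0>0$, the promise problem $\Gap_\star(\delta_1,\delta_2,\theta_0)$ asks to accept a member if $\delta_\star(\theta_0)\le\delta_1$, and to reject it if $\delta_\star(0)\ge\delta_2$.

\begin{theorem}\label{thm:threshold}
Fix a notion $\star$.
\begin{enumerate}
\item[(i)] For every $\nu$-library, $\Gap_\star(\delta_1,\delta_2,\theta_0)$ is in \textup{EXPSPACE}. If $\delta_2-\delta_1>\nu$, it is in \textup{coNP}, and it is solvable in linear time when the treewidth is bounded.
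\item[(ii)] For every $0<\nu\le1/16$, there is a $\nu$-library for which $\Gap_\star(0,\nu,1/4)$ is \textup{EXPSPACE}-hard. Its members are cascades whose state, input, and secret sets are boxes. They satisfy Assumption~\ref{ass} with $\gamma_{ij}=\Id/3$, and only one subsystem has $\X_{iS}\neq\X_i$.
\item[(iii)] Let $\varepsilon_1,\varepsilon_2\ge0$ with $\varepsilon_1+\varepsilon_2<\nu$. Suppose an algorithm maps each member of the library in \textup{(ii)} to an explicit finite system with rational outputs whose opacity level, for one fixed notion, lies in $[\delta_\star(0)-\varepsilon_1,\ \delta_\star(1/4)+\varepsilon_2]$. Then, for some $c>0$ and infinitely many $N$, it uses space at least $2^{cN}$, counting its output.
\end{enumerate}
\end{theorem}

Before the proof, we prepare a discrete problem. A \emph{sweep automaton} has a cell alphabet $\mathsf A$ with a distinguished letter $0$, a message alphabet $\mathsf B$, and rules $P_i\subseteq\mathsf B\times\mathsf A\times\mathsf A\times\mathsf B$ for $i\in[1;N]$. It moves from the configuration $a\in\mathsf A^N$ to $a'$, reading the label $b_0$, if there are messages $b_1,\dots,b_N$ with $(b_{i-1},a_i,a_i',b_i)\in P_i$ for all $i$. A configuration is secret if $a_1=0$.

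Fix a deterministic one-tape Turing machine $\mathcal M$ whose head, on inputs of large length $m$, stays in the cells $[1;2^m-2]$. Choose it so that its language is EXPSPACE-hard and cannot be decided in space $2^{m/2}$. For instance, take the marked union of a padded EXPSPACE-complete language and a language given by the space hierarchy theorem. The next lemma adapts the encoding of \cite{MS,MY}.

\begin{lemma}\label{lem:sweep}
From an input of large length $m$, one can construct in polynomial time a sweep automaton with $N=m+1$ cells, over fixed alphabets, with two properties. No transition enters a secret configuration. Moreover, $\mathcal M$ accepts the input if and only if some word can be read from a secret configuration but from no other configuration.
\end{lemma}

\begin{proof}
Let $H=2^m$. Concatenate the successive configurations of $\mathcal M$ on the cells $[0;H-1]$ into an infinite word $\xi_0\xi_1\cdots$. The machine state is attached to the scanned symbol, and a halting configuration is repeated forever. This word is determined by two kinds of conditions:
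\begin{enumerate}
\item the letters $\xi_1,\dots,\xi_m$ encode the input and the initial state, and $\xi_0,\xi_{m+1},\dots,\xi_H$ are blank;
\item $\xi_{t+H+1}=g(\xi_t,\xi_{t+1},\xi_{t+2})$ for all $t\ge0$, where $g$ depends only on $\mathcal M$.
\end{enumerate}
Call a letter accepting if it carries the accepting state.

The automaton keeps a finite control in cell $1$. Its modes are \emph{secret} (the letter $0$), \emph{cover}, \emph{free}, and the modes of a checker. No transition enters the first two. These two modes read only a special start letter, which no other mode reads. On that letter, secret becomes free, while cover resets all cells and starts the checker. The free mode reads every word over the letters used for configurations of $\mathcal M$.

The checker guesses one condition of kind (1) or (2) and tests it on the word being read. It becomes free on reading a letter that completes a violation of that condition. Otherwise, it continues on non-accepting letters and blocks on accepting ones. The first deviation of a word from $\xi$ always violates a condition, and a prefix of $\xi$ violates none. So the checker can read a word exactly when the word has no accepting letter, or deviates from $\xi$ at or before its first accepting letter. It can therefore read all words if and only if $\mathcal M$ does not accept.

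It remains to implement the checker. For (1), it uses an $N$-bit counter and a token that advances one cell per letter, with the $j$th input symbol built into $P_j$. For (2), it waits for a guessed number of steps, stores three letters in its control, counts $H-2$ further letters, and compares the next one with the value of $g$. One sweep can reset or increment the counter, compare it with constants built into the rules, move the token, and compare the label with the symbol at the token. The outcomes of the comparisons are guessed in cell $1$, carried by the messages, and confirmed in cell $N$. All of this needs only fixed alphabets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
We use the standard fact that $\delta$-approximate opacity of a finite system is decidable in polynomial space. To find a violation, guess a run and an admissible secret time $k$ step by step. Maintain the set of end states of runs whose outputs have stayed within $\delta$, delete its secret states at time $k$, and check that the set is empty at the end. Savitch's theorem makes this deterministic.

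(i) For fixed $q$, only finitely many local models and tables occur in a library, so they can be built into the algorithm. Take $R=\infty$, $d=\eta$, $2\varepsilon<\delta_2-\delta_1$, and $2\theta\le\theta_0$. By Theorem~\ref{thm:main}(i) and (ii), it suffices to test a finite system with $2^{O(N)}$ states. This gives EXPSPACE.

If $\delta_2-\delta_1>\nu$, apply Theorem~\ref{thm:size} with $2\varepsilon<\delta_2-\delta_1-\nu$. Under the promise, a member is to be rejected exactly when $\hat\delta_\star>\delta_1+\nu+\varepsilon$. By \eqref{eq:maxmin}, this has a certificate $(k,n,\hat x)$ of size $O(N)$. The linear-time claim is Theorem~\ref{thm:size}(b).

(ii) We first treat initial-state and infinite-step opacity.

\emph{The network.} Take the automaton of Lemma~\ref{lem:sweep}. Code its alphabets by integers in $[0;L]$, with the distinguished letter coded by $0$. Reserve two further integers $\mathsf l,\mathsf r\in[0;L]\setminus\mathsf B$. Let $C_i\subset[0,L]^4$ be the union of $P_i$ and those of the following sets that apply:
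\begin{align*}
&[0,L]^3\times\{\mathsf r\} &&\text{if } i=1,\\
&\{\mathsf r\}\times[0,L]^2\times\{\mathsf r\} &&\text{if } 1<i<N,\\
&\{\mathsf l\}\times[0,L]^2\times\{\mathsf l\} &&\text{if } i>1.
\end{align*}
Subsystem $i$ has state $(a_i,b_i,y_i)$ and input $(u_i^a,u_i^b,u_i^y)$, both in $[0,L]^2\times[0,\nu]$. Its dynamics are
\[
a_i^+=u_i^a,\qquad b_i^+=u_i^b,\qquad y_i^+=\max\{u_i^y,\pi_i\},
\]
with the penalty
\[
\pi_i=\nu\min\Bigl\{1,\ 4\min_{p\in C_i}\|(b_{i-1},a_i,u_i^a,b_i)-p\|\Bigr\}.
\]
For $i>1$, the internal input is $b_{i-1}$. Subsystem $1$ has an additional external input $b_0\in[0,L]$ and an additional state $e\in[0,L]$, with $e^+=b_0$. The intruder observes $e,y_1,\dots,y_N$. The secret set is $\{a_1\le1/2\}$.

Since $4\nu\le1/4$, increments satisfy
\[
\|\Delta x_i^+\|\le\max\bigl\{\|\Delta u_i\|,\ \tfrac14\|\Delta x_i\|,\ \tfrac14\|\Delta w_i\|\bigr\}.
\]
So Assumption~\ref{ass} holds with $\G_i(x,x')=\|x-x'\|$, $\alpha_i=\Id$, $\kappa_i=\frac34\Id$, and $\rho_i=\frac14\Id$. Remark~\ref{rem:uniform} gives a common shadowing gain. Interpolating initial states and inputs linearly joins any two runs with modulus $\omega(s)=Ls$. Along this path, $e$ is affine in $\lambda$ and each $y_i$ stays in $[0,\nu]$. Hence the overshoot is at most $\nu$, and the networks form a $\nu$-library.

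\emph{Clean steps.} Call the step from $t$ to $t+1$ \emph{clean} if $y_i(t+1)<\nu$ for all $i$. In a clean step, each quadruple $(b_{i-1}(t),a_i(t),a_i(t+1),b_i(t))$ is at distance less than $1/4$ from $C_i$. Choose a nearest point $p_i\in C_i$. The last coordinate of $p_i$ and the first coordinate of $p_{i+1}$ both equal the integer nearest to $b_i(t)$.

If some $p_i$ ends in $\mathsf r$, then so do all later ones, which is impossible for $p_N$. If some $p_i$ ends in $\mathsf l$, then so do all earlier ones, which is impossible for $p_1$. Thus $p_i\in P_i$ for all $i$. In other words, a clean step rounds to a transition of the automaton.

\emph{If $\mathcal M$ accepts.} Follow a path from a secret configuration whose label word cannot be read from a non-secret one. Use exact integer values, $y(0)=0$, and $u^y=0$. This gives a run that is secret at time $0$ and has $y\equiv0$. A decoy at output distance less than $\nu$ would have only clean steps and the same rounded labels. Its initial state would have $a_1>1/2$ and hence round to a non-secret configuration. This is a contradiction, so $\delta_{\rm inf}(0)\ge\delta_{\rm init}(0)\ge\nu$.

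\emph{If $\mathcal M$ does not accept.} We show that $\delta_{\rm inf}(1/4)=0$, which implies the same for the other notions. Take any run of length $n$ and any $k$ with $a_1(k)\le3/4$. Let $[t_1;t_2]\ni k$ be the maximal interval in which all steps are clean.

If $t_1=t_2$, choose any non-secret configuration $a'(k)$. Otherwise, the run rounds on $[t_1;t_2]$ to a path of the automaton, and $a_1(k)$ rounds to $0$. No transition enters a secret configuration, so $k=t_1$. By Lemma~\ref{lem:sweep}, there is a path $a'(t_1),\dots,a'(t_2)$ with the same labels that starts from a non-secret configuration. In both cases, $a_1'(k)\ge1$.

Define a new run as follows. Keep $b_0(\cdot)$, $e(0)$, and $y(0)$. Put $a'(t)=a(t)$ outside $[t_1;t_2]$, and use the inputs $u_i^y(t)=y_i(t+1)$. The two runs have identical outputs provided that each new penalty at step $t$ is at most $y_i(t+1)$. We ensure this by the choice of $b_1'(t),\dots,b_N'(t)$, which affect no other step.
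\begin{itemize}
\item For $t_1\le t<t_2$, use the messages of the new path. The new penalty is $0$ for $i>1$. For $i=1$, it is at most $4\nu$ times the distance from $b_0(t)$ to the label, which does not exceed the old penalty.
\item If $t\in\{t_1-1,t_2\}$ is a step of the run, it is not clean. Choose $j$ with $y_j(t+1)=\nu$. Put $b_i'(t)=\mathsf r$ for $1\le i<j$ and $b_i'(t)=\mathsf l$ for $i\ge j$. The new penalty is $0$ for $i\ne j$, whatever $a'(t)$ and $a'(t+1)$ are. For $i=j$, it is at most $\nu$.
\item At all other times, keep $b'(t)=b(t)$. The penalties are unchanged.
\end{itemize}
The new run is a decoy at output distance $0$. Since EXPSPACE is closed under complement, hardness follows.

For current-state opacity, reverse the automaton by exchanging the two middle coordinates of every rule. Now no transition leaves a secret configuration, and Lemma~\ref{lem:sweep} applies to the label words of paths that end in one. The same two arguments apply, with $k=n$ in the first and $k=t_2$ in the second.

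(iii) Fix a rational $\delta$ with $\varepsilon_2<\delta<\nu-\varepsilon_1$. Testing the finite system for $\delta$-approximate opacity decides whether $\mathcal M$ accepts. If the algorithm uses space $s(N)$, the whole procedure uses space polynomial in $s(N)+N$. The language of $\mathcal M$ is not decidable in space $2^{m/2}$, and $N=m+1$. The claim follows.
\end{proof}

\subsection{The window radius}
For linear gains, Remark~\ref{rem:design} gives $R=O(1/\varepsilon)$. One might expect contraction to permit a logarithmic radius. The next result shows that it does not.

\begin{proposition}
There is a $0$-library of linear networks satisfying Assumption~\ref{ass} for which the following hold when $\theta_0<1/2$.
\begin{enumerate}
\item[(a)] Suppose an estimate depends only on the multiset of radius-$R$ neighborhoods of the subsystems and satisfies \eqref{eq:two} for initial-state opacity on all members. Then $R+1\ge1/(16\varepsilon)$.
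\item[(b)] Suppose the grids contain the origin, \eqref{eq:q} holds with $\ell=\Id$, and $\hat\delta_{\rm init}$ satisfies \eqref{eq:two} on all members. Then $R\ge1/(14\varepsilon)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider unions of rings of subsystems with state $(a_i,y_i)\in[-1,1]^2$, output $y_i$, secret set $\{|a_i|\le1/2\}$, and dynamics
\[
a_i^+=u_i\in[-1,1],\qquad y_i^+=\tfrac14(a_i-s_ia_{i-1}),\qquad s_i\in\{-1,1\}.
\]
Assumption~\ref{ass} holds with $\gamma_{ij}=\Id/3$. By Proposition~\ref{prop:iss} and Remark~\ref{rem:uniform}, this is a $0$-library.

Let $m=2R+2$, and let $s_i=-1$ exactly when $m$ divides $i$. Let $\Sigma$ be one ring of length $2m$, and let $\Sigma'$ consist of two rings of length $m$. They have the same multiset of radius-$R$ neighborhoods.

On $\Sigma$, there is a vector $v$ of signs with $v_i=s_iv_{i-1}$ for all $i$. Moving $a(0)$ along $v$ until $\|a(0)\|=1$, with the inputs unchanged, alters no output. Thus $\delta_{\rm init}(\theta_0)=0$ for $\Sigma$.

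On $\Sigma'$, consider a decoy at output distance $\delta$ for the zero run of length $1$. It has $|a_i(0)|>1/2$ for some $i$, and $|a_j(0)-s_ja_{j-1}(0)|\le4\delta$ for all $j$. Going once around the ring reverses the sign, so $2|a_i(0)|\le4m\delta$. Hence $\delta_{\rm init}(0)\ge1/(4m)$ for $\Sigma'$. A common estimate for both networks requires $2\varepsilon\ge1/(4m)$, which proves (a).

For (b), consider on $\Sigma$ a local decoy at $(i,0)$ for the zero run of length $1$. It has $|a_i(0)|>1/2$ and $a_{i+R}(0)=0$. So $|a_j(0)-s_ja_{j-1}(0)|\ge1/(2R)$ for some $j$. The $d$-constraint at $(j,0)$ gives $|y_j(1)|\ge1/(8R)-3d/2$. Since $d\le\varepsilon/2$ and $\hat\delta_{\rm init}\le\varepsilon$, we obtain $1/(8R)\le7\varepsilon/4$.
\end{proof}

\section{Example}

\subsection{The networks of Liu and Zamani}
The network in \cite[Section 6.1]{LZ} consists of scalar, fully observed, nonlinear subsystems on $[-1,1]$, some with an additive input in $[-1,1]$. Take the coefficients $k_{i1}=0.4$ and $k_{i2}=0.2$, and restrict successors to the state set. Each drift vanishes at the origin and has Lipschitz constant at most $0.8$. Proposition~\ref{prop:scalar} gives $\Gamma(d)=9d$, $\omega(s)=2s$, and $\nu=0$. The same constants hold for every network wired from copies of these six subsystems. For bounded degree and any local secret sets, Theorem~\ref{thm:size} therefore gives tables of total size $O(N)$ at every accuracy.

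The network in \cite[Section 6.2]{LZ} is the cascade
\[
x_i^+=0.1x_i+0.05x_{i-1}+0.145,\qquad 0<x_i<0.6,
\]
with $x_0=0$, output $x_N$, and secrets in subsystems $1$ and $2$. Its abstraction is checked there for $N\le4$, and the conclusion for larger $N$ is stated as an expectation. Here $\gamma_{ij}=\Id/18$ and $\beta=0$, so the family is $0$-uniform. By Theorem~\ref{thm:size}(d), the abstract level is the same for all $N>3R+3$. One finite computation thus covers all these lengths.

\subsection{An unstable network}
Consider the ring
\[
x_i^+=2x_i+x_{i-1}+x_{i+1}+u_i,\qquad |x_i|\le1,\quad |u_i|\le3,
\]
with $N\ge3$, where the intruder observes an arbitrary subset of the states. Every subsystem is unstable, so the construction of \cite{LZ} does not apply. Proposition~\ref{prop:lin}, with $K=-A$, $r=1$, and $D=2$, gives $\Gamma(d)=60d$ and $\nu=0$ for all $N$. Rings have treewidth $2$. For fixed $\varepsilon$ and $\theta_0$, the estimate \eqref{eq:two} is therefore computed from the tables in $O(N)$ operations, for each of the three notions of opacity.

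\section{Conclusion}
We replaced the product abstraction of a network by local tables. Under shadowing, the tables are sound for approximate opacity, and they are complete up to the overshoot and arbitrarily small margins. For uniform families of bounded degree, their total size is linear in the number of subsystems. The overshoot is the exact worst-case threshold for this saving, already for small-gain cascades. The tables remain large at fine accuracies, and reducing their size is the main obstacle to practical use.

\end{document}
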